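# EXPONENTIAL SUMMANDS AND CONTINUOUS OPTIMAL POLICIES FOR THE CONTROLLED LINDLEY'S RANDOM WALK WITH NONCONVEX HOLDING COSTS

Claude

*Autonomous unpublished manuscript*

This paper studies the discounted control of Lindley's random walk with nonnegative noise and cost $h(x)+k(a)$, where $k$ is continuous, coercive, and has a unique, positive minimizer. It asks when the optimal policy is unique, and hence continuous, for every continuous strictly increasing $h$, convex or not. Firstly, this holds at all discount factors if and only if the noise has an independent exponential summand of some rate $\lambda$ and, to the left of its minimizer, $k$ is a convex function of $e^{-\lambda a}$. Secondly, at one given discount factor, a locally Lipschitz $k$ with this property exists if and only if the corresponding geometric sum of copies of the noise has an exponential summand. The least rate of such a summand is the exact threshold for the relative curvature of a smooth $k$ as the range of actions shrinks. For a class of bounded noises and suitable quadratic $k$, the infinite-horizon optimal policy is continuous for every $h$, although this is false at each finite horizon of two or more stages.

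Keywords: Berge's minimum theorem, discounted Markov decision process, Lindley's random walk, nonconvex holding cost, continuous optimal policy, exponential summand

Classification: 90C40, 93E20, 60E05

## 1. INTRODUCTION

Let $\xi,\xi_0,\xi_1,\dots$ be independent, identically distributed, nonnegative random variables, and let $\alpha\in(0,1)$. Consider the controlled version of Lindley's random walk [11],

$$x_{t+1}=[x_t+a_t-\xi_t]^+,\qquad x_t,a_t\ge 0, \tag{1}$$

and the problem of minimizing

$$E\sum_{t=0}^\infty\alpha^t\big(h(x_t)+k(a_t)\big). \tag{2}$$

The holding cost $h\geq0$ is continuous and, in this Introduction, strictly increasing. The control cost $k\geq0$ is continuous, tends to infinity, and attains its minimum at a single point $m>0$.

Montes-de-Oca and Lemus-Rodríguez [13] proved an unbounded Berge's Theorem. They deduced, for moment costs and under continuity assumptions on the model, that a unique optimal policy is continuous. They stress that convexity plays no role in this result. In their examples on Lindley's walk, however, uniqueness is obtained from convexity; the first example is (1)–(2) with $h(x)=x$ and $k(a)=(a-1)^2$. This suggests the following question. *For which control costs and noise laws is the optimal policy unique and continuous, whatever the holding cost may be?*

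The first part of the answer concerns all discount factors at once (Theorem 4.1). The property holds if and only if, for some $\lambda>0$, the noise has the law of an exponential variable of rate $\lambda$ plus an independent nonnegative variable, and $k$ is a convex function of $e^{-\lambda a}$ on $[0,m]$. No density, smoothness or convexity is assumed beforehand. In the example of [13], therefore, $x$ can be replaced by any holding cost, at any discount factor, exactly when the noise has an exponential summand of mean one.

The second and main part concerns one given $\alpha$. Here the relevant variable is the sum $S_\alpha$ of $N$ copies of $\xi$, where $\Pr(N=n)=(1-\alpha)\alpha^{n-1}$. Some control cost which is Lipschitz on $[0,m]$ has the property if and only if $S_\alpha$ has an exponential summand, and in that case $(a-m)^2$ has it for all small $m$ (Theorem 4.2 and Corollary 4.1). For an individual $k$, the necessary and the sufficient conditions given here do not coincide. For smooth $k$ the gap closes as the range of actions shrinks (Theorem 4.3). Each negative result yields a polynomial $h$, and thus a moment cost, for which no optimal policy is continuous.

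Berge's Theorem for noncompact action sets was taken beyond the moment condition by Feinberg, Kasyanov, Zadoianchuk and Voorneveld [6, 7]. Their results give upper semicontinuity of the set of minimizers, and leave uniqueness to be verified. The uniqueness conditions of [5] and the Lipschitz policies of [10] rely on convexity. Stidham and Weber [16] allow nonconvex increasing holding costs, but study monotonicity of policies in undiscounted queues.

The closest antecedents impose convexity on the transition law, as in Amir's growth model [2] and in Rogerson's convexity of the distribution function condition [15] (see [3] for recent work on the latter subject). After the substitution $u=e^{-\lambda a}$, the sufficiency half of Theorem 4.1 is an instance of that idea. Up to a reflection, the largest mean of an exponential summand is the "exponential size" of Mu, Pomatto, Strack and Tamuz [14], who use it in a static problem of stochastic dominance. Two further ideas are borrowed. One is to prescribe the value function and solve for the cost, as in [4]. The other is to derive a curvature condition from continuity for all data, as Loeper [12] did in optimal transport.

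The contributions of this paper are the necessity statements and the results for a given discount factor. The latter cannot be reached by conditions which work stage by stage. Indeed, in Example 5.2 the property holds for the infinite horizon and fails for every finite horizon $n\ge2$.

Section 2 collects facts on exponential summands, and Section 3 treats a static minimization problem. Section 4 contains the main theorems and Section 5 gives three examples. The proofs for the examples are in an Appendix, after the Conclusions.

## 2. PRELIMINARIES

Put $X=[0,\infty)$. A continuous function $u$ on $X$ is extended to $\mathbb R$ by $u(z)=u(0)$ for $z<0$, so that its derivative vanishes there. The supremum norm is $\|\cdot\|$, the Lipschitz constant is $\operatorname{Lip}$, and a *test function* is an element of $C_c^\infty(\mathbb R)$.

**Definition 2.1.** $\mathcal H$ is the set of continuous nondecreasing functions $h:X\to[0,\infty)$. A *control cost* is a continuous function $k:[0,\infty)\to[0,\infty)$ which tends to infinity and has a unique minimizer $m$, with $m>0$.

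Let $S_\alpha=\xi_0+\dots+\xi_{N-1}$, where $N$ is independent of $\{\xi_t\}$ and $\Pr(N=n)=(1-\alpha)\alpha^{n-1}$, $n\ge1$. Put $S_0=\xi$ and $\kappa=\alpha/(1-\alpha)$. If $u$ is bounded and Borel on $\mathbb R$, or continuous on $X$, define

$$Pu(y)=Eu(y-\xi),\qquad Ru(y)=\sum_{n\ge1}\alpha^nP^nu(y)=\kappa\,Eu(y-S_\alpha). \tag{3}$$

Since $\xi\ge0$, both operators preserve the class of continuous functions which are constant on $(-\infty,0]$, and $\alpha^nP^nu\to0$ pointwise. By iteration, $u=\alpha P(v+u)$ implies $u=Rv$, and $u\le\alpha P(v+u)$ implies $u\le Rv$.

**Definition 2.2.** A random variable $Z\ge0$ has an *exponential summand of rate* $\lambda>0$ if it has the law of $\zeta+\eta$, where $\zeta$ is exponential with mean $1/\lambda$ and $\eta\ge0$ is independent of $\zeta$. For $0\le\alpha<1$, $\lambda_\alpha$ denotes the infimum of these rates for $Z=S_\alpha$, with $\inf\emptyset=\infty$.

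**Lemma 2.1.** For $Z\ge0$ and $\lambda>0$ the following are equivalent.

(a) $Z$ has an exponential summand of rate $\lambda$.

(b) $Z$ has a density $d$ such that $e^{\lambda s}d(s)$ is nondecreasing on $\mathbb R$.

(c) For every test function $\psi\ge0$ and every $y\in\mathbb R$,

$$E\psi'(y-Z)+\lambda E\psi(y-Z)\ge0. \tag{4}$$

In this case, for $u$ continuous on $X$, the function $w(y)=Eu(y-Z)$ is $C^1$, and

$$w'(y)+\lambda w(y)=\lambda Eu(y-\eta). \tag{5}$$

*Proof.* Let $\sigma$ be the law of $Z$. Both (b) and (c) say that the distribution $\tau=\sigma+\sigma'/\lambda$ is nonnegative. The exponential density $e_\lambda$ satisfies $e_\lambda+e_\lambda'/\lambda=\delta_0$. Hence, under (a), $\tau$ is the law of $\eta$. Conversely, if $\tau\ge0$, then $\tau$ is a measure on $[0,\infty)$ with $e_\lambda*\tau=\sigma$, so it has mass one and (a) holds. Finally, (5) follows by differentiating $w(y)=\int_{-\infty}^y\lambda e^{-\lambda(y-z)}Eu(z-\eta)\,dz$. □

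**Remark 2.1.** (a) Condition (c) is closed and monotone in $\lambda$. It fails for $\lambda\le0$, because $E\psi(\cdot-Z)$ is integrable. Thus $\lambda_\alpha>0$, and the rates available for $S_\alpha$ are exactly the finite $\lambda\ge\lambda_\alpha$.

(b) By translation, it suffices to check (4) for $\psi$ supported in a given half-line $(b,\infty)$. It may also be assumed that $E\psi(y-Z)>0$, since the derivative of a nonnegative smooth function vanishes at its zeros.

(c) For $0\le\beta<\alpha$, $S_\alpha$ has the law of a geometric sum of copies of $S_\beta$, with at least one term. Hence $\lambda_\alpha\le\lambda_\beta$.

**Remark 2.2.** A continuous function $g$ on $[0,m]$ is *convex in* $e^{-\lambda a}$ if $g(a)=\phi(e^{-\lambda a})$ with $\phi$ convex. This is equivalent to $g''+\lambda g'\ge0$ on $(0,m)$ in the sense of distributions. In that case $e^{\lambda a}g'(a)$ is nondecreasing and the minimizers of $g$ form an interval. If the measure $g''+\lambda g'$ charges every open subinterval, then $\phi$ is strictly convex.

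## 3. THE MINIMIZATION PROBLEM

Throughout this section $k$ is a fixed control cost. For a continuous function $W$ on $X$, let

$$G(x,a)=k(a)+W(x+a),\qquad G^*(x)=\min_{0\le a\le m}G(x,a),\qquad x\in X, \tag{6}$$

and let $\gamma^*(x)$ be the set of minimizers.

**Remark 3.1.** By Berge's Theorem ([1], Theorem 17.31), $G^*$ is continuous and $\gamma^*$ is compact-valued and upper semicontinuous. So $\min\gamma^*(x)$ is a measurable selector, and it is continuous if $\gamma^*$ is single-valued.

If $W$ is $C^1$, then $G^*$ is locally Lipschitz. At every $x>0$ where $G^*$ is differentiable,

$$(G^*)'(x)=W'(x+a)\quad\text{for all }a\in\gamma^*(x), \tag{7}$$

because $G(\cdot,a)-G^*$ has a minimum at $x$.

The next notion is a pointwise form of the $c$-convexity used in optimal transport.

**Definition 3.1.** A continuous function $w$ on $[-m,m]$ is *supported at* $a\in[0,m]$ if

$$k(a)+w(0)\le k(b)+w(b-a)\quad\text{for all }b\in[0,m]. \tag{8}$$

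It is *supported* if this holds for some $a$.

**Lemma 3.1.** (a) If $\gamma^*$ has a continuous selector, then $W(y+\cdot)$ is supported for every $y\ge m$.

(b) A uniform limit of supported functions is supported.

*Proof.* If $f$ is a continuous selector, then $x+f(x)$ is at most $m$ at $x=0$ and tends to infinity. So $y=x+f(x)$ for some $x$, and (8) holds with $a=f(x)$. For (b), pass to the limit in (8) along a subsequence on which the points $a$ converge. □

**Lemma 3.2.** Suppose that for every $q>0$ there is a supported, differentiable, strictly concave $w$ with $w'(0)=q$. Then $k$ is strictly convex on $[0,m]$.

*Proof.* By (8) and strict concavity, $k(a)<k(b)+q(b-a)$ for $b\ne a$. Thus $k(b)+qb$ has a unique minimizer on $[0,m]$ for each $q>0$. For $q\le0$ its unique minimizer is $m$.

Let $\hat k$ be the convex envelope of $k$ on $[0,m]$. The functions $\hat k(b)+qb$ and $k(b)+qb$ have the same minimum, and the minimizers of the first form the convex hull of those of the second. Hence $\hat k$ has no affine piece. Each interior point minimizes $\hat k(b)+qb$ for some $q$, so $k=\hat k$ there. □

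When $k$ is convex on $[0,m]$, it is strictly decreasing there. In this case put

$$K=|k'(0+)|,\qquad \omega=k'(m-)-k'(0+),\qquad r(a)=\frac{k''(a)}{|k'(a)|},\quad a\in I. \tag{9}$$

Here $I$ is the set of points of $(0,m)$ where $k$ has a second-order Taylor expansion. This set has full measure, and $k''(a)$ is the density of the absolutely continuous part of the measure $k''$.

**Lemma 3.3.** Let $k$ be strictly convex on $[0,m]$, and let $w\in C^1$ be supported at $\bar a$.

(a) The point $\bar a$ minimizes $k(b)+w'(0)b$ on $[0,m]$.

(b) Suppose that $w'(0)=|k'(a)|$ for some $a\in I$, and that $w'=u+v$, with $u$ differentiable at $0$ and $v$ Lipschitz. Then $u'(0)\ge-k''(a)-\operatorname{Lip}v$.

*Proof.* Apply (8) at the point $\bar a+t(b-\bar a)$. By convexity,
$$0\le t\,[k(b)-k(\bar a)+w'(0)(b-\bar a)]+o(t),\qquad t\downarrow0,$$
which gives (a). In (b) it follows that $\bar a=a$. Then (8) gives
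$$0\le k(a+t)-k(a)+w(t)-w(0)\le\big(k''(a)+u'(0)+\operatorname{Lip}v\big)t^2/2+o(t^2).\qquad□$$

**Lemma 3.4.** Let $\lambda>0$ and $\delta\ge0$. Let $k$ be convex and Lipschitz on $[0,m]$, with $k''>\lambda(|k'|+\delta)$ almost everywhere (a.e.) on that interval. Let $W\in C^1$ satisfy $W'\ge-\delta$ and, in the sense of distributions, $W''+\lambda W'\ge-\lambda\delta$. Then each $G(x,\cdot)$ is strictly convex in $e^{-\lambda a}$, and $D=G^*-W$ is Lipschitz, with

$$k(m)-\delta m\le D\le k(0),\qquad -\omega\le D'\le K+\delta\quad\text{a.e.} \tag{10}$$

*Proof.* Write $g=G(x,\cdot)$. Then $g''+\lambda g'\ge k''+\lambda k'-\lambda\delta$, so Remark 2.2 gives the first assertion. The bounds on $D$ follow from $W'\ge-\delta$ and from the choice $a=0$.

Let $a$ be the minimizer of $g$. By (7), $D'(x)=W'(x+a)-W'(x)$ for almost every $x$. This is zero if $a=0$. If $a>0$, then $g'(a-)\le0$. Hence $W'(x+a)\le K$, and $D'(x)\le K+\delta$. Moreover $g'(0+)\le e^{\lambda a}g'(a-)\le g'(a-)$, so
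$$D'(x)=[g'(a-)-g'(0+)]-[k'(a-)-k'(0+)]\ge-\omega.\qquad□$$

## 4. DISCOUNTED MARKOV DECISION PROCESSES

**Decision Model.** The state space and all action sets are $[0,\infty)$. The dynamics is (1), and the cost is $c(x,a)=h(x)+k(a)$, where $h\in\mathcal H$ and $k$ is a control cost. The law of $\xi\ge0$ is arbitrary.

**Optimality Criterion.** For a policy $\pi$, possibly randomized and history dependent (see [9]), $V(\pi,x)$ is the cost (2) with $x_0=x$. Put $V^*=\inf_\pi V(\pi,\cdot)$. An *optimal policy* will mean a measurable $f:X\to[0,\infty)$ whose stationary policy satisfies $V(f,\cdot)=V^*$. Unless otherwise stated, the notation (6) now refers to $W=\alpha PV^*$.

**Lemma 4.1.** Let $V_0=h+Rh$.

(a) $V^*$ is the only continuous function $V$, with $V-V_0$ bounded, which solves

$$V(x)=TV(x):=h(x)+\min_{0\le a\le m}[k(a)+\alpha PV(x+a)]. \tag{11}$$

It is nondecreasing, and it is strictly increasing on $X$ if $h$ is.

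(b) The optimal policies are the measurable selectors of $\gamma^*$. If the optimal policy is unique, it is continuous.

(c) $V^*$ and $W$ depend continuously on $h\in\mathcal H$ under locally uniform convergence.

*Proof.* If $V$ is continuous and nondecreasing, so is $TV$, and

$$0\le TV-h-\alpha PV\le k(0). \tag{12}$$

In particular $0\le TV_0-V_0\le k(0)$. So $T$ is an $\alpha$-contraction on the continuous functions at bounded distance from $V_0$. Its fixed point $V$ is nonnegative and nondecreasing, and $\|V-T^nV_0\|\le\alpha^nk(0)/(1-\alpha)$. This bound does not involve $h$, and each $T^nV_0$ depends continuously on $h$. Hence so do $V$ and $PV$.

Since $V$ is nondecreasing, every action $a>m$ is strictly worse than $m$ in (11). Thus, for any $\pi$,
$$V(x)\le E\sum_{t<n}\alpha^tc(x_t,a_t)+\alpha^nEV(x_n).$$
Also $x_{n+j}\ge[x_n-\xi_n-\dots-\xi_{n+j-1}]^+$, so $\alpha^nEV_0(x_n)\le E\sum_{t\ge n}\alpha^th(x_t)$. This tends to zero when $V(\pi,x)<\infty$. Therefore $V\le V^*$.

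For a measurable selector $f$ of the minimizers in (11), the displayed inequality is an equality, so $V(f,\cdot)\le V$. Hence $V=V^*$ and $f$ is optimal. Conversely, an optimal $f$ satisfies $V^*(x)=c(x,f(x))+W(x+f(x))$, so it is a selector of $\gamma^*$. A selector can be modified at a single point, so uniqueness means that $\gamma^*$ is single-valued, and Remark 3.1 applies. Finally, $V^*=h+G^*$ with $G^*$ nondecreasing, which gives the strict monotonicity. □

**Definition 4.1.** For a given noise law, a control cost $k$ is

(a) *$\alpha$-regular* if the optimal policy is unique for every strictly increasing $h\in\mathcal H$;

(b) *weakly $\alpha$-regular* if some optimal policy is continuous for every nonconstant polynomial $h\in\mathcal H$.

By Lemma 4.1, (a) implies (b). For the holding costs in (b), $c$ has compact sublevel sets, so it satisfies the Moment Condition of [13].

The main results can now be stated.

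**Theorem 4.1.** For a control cost $k$ the following are equivalent.

(a) $k$ is $\alpha$-regular for every $\alpha\in(0,1)$.

(b) $k$ is weakly $\alpha$-regular for a sequence of values $\alpha\to0$.

(c) For some $\lambda>0$, $\xi$ has an exponential summand of rate $\lambda$ and $k$ is convex in $e^{-\lambda a}$ on $[0,m]$.

**Theorem 4.2.** Fix $\alpha\in(0,1)$, and let $k$ be a control cost which is Lipschitz on $[0,m]$.

(a) Suppose that $\lambda_\alpha<\infty$, that $k$ is convex on $[0,m]$, and that

$$k''(a)>\lambda_\alpha\big(|k'(a)|+\kappa\omega\big)\quad\text{a.e. on }(0,m). \tag{13}$$

Then $G(x,\cdot)$ is strictly convex in $e^{-\lambda_\alpha a}$ on $[0,m]$, for all $h\in\mathcal H$ and $x\in X$. In particular, $k$ is $\alpha$-regular.

(b) Suppose that $k$ is weakly $\alpha$-regular. Then $k$ is strictly convex on $[0,m]$, $\lambda_\alpha<\infty$, and

$$\liminf_{a\downarrow0,\ a\in I}r(a)\ge\frac{(1-\alpha)^3}{1+\alpha^2}\,\lambda_\alpha. \tag{14}$$

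**Corollary 4.1.** For fixed $\alpha\in(0,1)$ the following are equivalent.

(a) Some control cost which is Lipschitz on $[0,m]$ is weakly $\alpha$-regular.

(b) The cost $(a-m)^2$ is $\alpha$-regular for all sufficiently small $m>0$.

(c) $S_\alpha$ has an exponential summand.

More precisely, $(a-m)^2$ is $\alpha$-regular if $m\lambda_\alpha\le1-\alpha$, and it is not weakly $\alpha$-regular if $m\lambda_\alpha>(1+\alpha^2)/(1-\alpha)^3$.

Restricting the actions to a short interval $[0,\varepsilon]$ on which $k$ decreases strictly amounts to using the control cost $k_\varepsilon(a)=k(\min\{a,\varepsilon\})+(a-\varepsilon)^+$.

**Theorem 4.3.** Fix $\alpha\in(0,1)$. Let $k$ be a control cost which is $C^2$ near $0$, with $k'(0)<0$, and put $r_0=k''(0)/|k'(0)|$. Then, for all sufficiently small $\varepsilon>0$, $k_\varepsilon$ is $\alpha$-regular if $r_0>\lambda_\alpha$, and it is not weakly $\alpha$-regular if $r_0<\lambda_\alpha$.

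Three lemmas on weakly regular costs precede the proofs.

**Lemma 4.2.** If $k$ is weakly $\alpha$-regular, then $W(y+\cdot)$ is supported for all $h\in\mathcal H$ and $y\ge m$.

*Proof.* Nonconstant polynomials of $\mathcal H$ are dense in $\mathcal H$. Indeed, on a compact interval, approximate $h$ by a nondecreasing $C^1$ function $g$ and $\sqrt{g'}$ by a nonzero polynomial $\phi$, and take $h(0)+\int_0^x\phi^2$. Now apply Lemmas 3.1 and 4.1(c). □

**Lemma 4.3.** If $k$ is weakly $\alpha$-regular, then $k$ is strictly convex on $[0,m]$ and $\xi$ has a density. Moreover, for every $a\in I$ and every bounded Borel function $v$,

$$\operatorname{Lip}(Pv)\le\frac{2r(a)}{1-\alpha}\|v\|,\qquad \operatorname{Lip}(Rv)\le B\|v\|,\quad\text{where } B=\frac{2\alpha\, r(a)}{(1-\alpha)^2}. \tag{15}$$

*Proof.* Let $L>0$, and let $\psi$ be a test function with $0\le\psi\le1$. Take $y\ge m$ so large that $\psi(\cdot-y)$ vanishes on $(-\infty,0]$, and set
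$$V(x)=C+Lx+\frac{L(1-\alpha)}{\alpha}\int_0^x\psi(s-y)\,ds,\qquad x\in X.$$
Then $L\le V'\le L/\alpha$ on $X$. So $\alpha PV$ is $L$-Lipschitz, and so is $U(x)=\min_{0\le a\le m}[k(a)+\alpha PV(x+a)]$. Therefore $h=V-U$ is nondecreasing, and it is nonnegative for large $C$.

For this $h$, $V=TV$. By (12), $V-h-\alpha PV$ is bounded, and iteration shows that $V-V_0$ is bounded. Hence $V=V^*$. By Lemma 4.2, the function $t\mapsto\alpha PV(y+t)-\alpha PV(y)$ is supported. As $y\to\infty$, $E[(y+t-\xi)^+-(y-\xi)^+]\to t$ uniformly on $[-m,m]$. By Lemma 3.1(b),

$$w(t)=L\Big(\alpha t+(1-\alpha)\int_0^tP\psi(s)\,ds\Big) \tag{16}$$

is supported. Given $q>0$, there is $L\ge q$ for which $w'(0)=q$. Note also that $w''=L(1-\alpha)P\psi'$.

Firstly, take $\psi(s)=\chi(\varepsilon s)$, where $\chi$ is a test function with $0\le\chi\le1$ and $\chi'(0)<0$. As $\varepsilon\to0$, $E\chi'(\varepsilon(t-\xi))\to\chi'(0)$ uniformly on $[-m,m]$. So $w$ is strictly concave for small $\varepsilon$, and Lemma 3.2 shows that $k$ is strictly convex.

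Secondly, take $q=|k'(a)|$. Lemma 3.3(b) and $L\ge q$ give $P\psi'(0)\ge-r(a)/(1-\alpha)$ whenever $0\le\psi\le1$. Let now $\psi$ be a test function with $|\psi|\le1$. Apply this inequality to $(\chi(\cdot/n)\pm\psi)/2$, where $\chi$ is a test function with $0\le\chi\le1$ and $\chi=1$ near $0$. Letting $n\to\infty$ gives $|P\psi'(0)|\le2r(a)/(1-\alpha)$.

By translation, the first bound in (15) holds for test functions. This says that the laws of $\xi$ and $\xi+t$ differ by at most $2r(a)|t|/(1-\alpha)$ in the total variation norm, so the bound holds for all bounded Borel $v$. The second bound follows from $Rv=\alpha P(v+Rv)$ and $\|v+Rv\|\le\|v\|/(1-\alpha)$.

Finally, if $v$ is the indicator of a Lebesgue null set, then $Pv=0$ a.e. by Fubini's Theorem, and hence everywhere by continuity. So $\xi$ has a density. □

The next lemma separates $W'$ into a part due to the uncontrolled walk and a part which stays bounded, however steep $h$ is.

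**Lemma 4.4.** Let $k$ be weakly $\alpha$-regular and Lipschitz on $[0,m]$. Let $\psi\ge0$ be a test function with support in $(m,\infty)$, and let $h(x)=\int_0^x\psi$. Then $W$ is $C^1$, and $p=W'$ is Lipschitz and satisfies

$$p=R\psi+Rv,\qquad p\le R\psi+\alpha K, \tag{17}$$

where $v$ is a Borel function with

$$\|v\|\le\min\{K,\ m\operatorname{Lip}p\}. \tag{18}$$

*Proof.* The bound $\operatorname{Lip}V\le\|\psi\|/(1-\alpha)$ holds for $V_0$ and is preserved by $T$, so it holds for $V^*$. By Fubini's Theorem and (15), $W$ is $C^1$, and $p=\alpha P(V^*)'$ is nonnegative, bounded and Lipschitz. Null sets can be ignored under $P$, since $\xi$ has a density.

If $a\in\gamma^*(x)$ and $a>0$, then $p(x+a)\le|k'(a-)|\le K$. So (7) gives
$$0\le(G^*)'\le\max\{p,K\}\quad\text{a.e.}$$
Put $g=(p-\alpha K)^+$. Since $V^*=h+G^*$, it follows that $(V^*)'\le\psi+K+g$ a.e. on $\mathbb R$. Applying $\alpha P$ gives $g\le\alpha P(\psi+g)$, whence $g\le R\psi$. This is the inequality in (17). In particular, $p\le\alpha K$ on $[0,m]$.

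Let $v=(G^*-W)'$, with value zero where the derivative does not exist. Then $(V^*)'=\psi+v+p$ a.e., so $p=\alpha P(\psi+v+p)$. This gives the equality in (17). By (7), $|v|\le m\operatorname{Lip}p$.

It remains to show that $|v(x)|\le K$ at each $x>0$ where $G^*$ is differentiable. If $p(x)\le K$, then both $(G^*)'(x)$ and $p(x)$ lie in $[0,K]$. If $p(x)>K$, then $x>m$, so $W(x+\cdot)$ is supported by Lemma 4.2. By Lemma 3.3(a) it is supported at $0$. This means that $0\in\gamma^*(x)$, and (7) gives $v(x)=0$. □

*Proof of Theorem 4.1.* Clearly (a) implies (b).

Assume (b). By Lemma 4.3, $k$ is strictly convex on $[0,m]$. Fix $a\in I$, a test function $\psi\ge0$ with support in $(m,\infty)$, and $y$ with $P\psi(y)>0$. Then $y>m$. Multiply $\psi$ by a constant so that $P\psi(y)=|k'(a)|$.

Let $u(x)=\int_0^x\psi$ and $h=u/\alpha$. The policy $a\equiv0$ gives $\alpha\|V^*\|\le(\|u\|+\alpha k(0))/(1-\alpha)$. Hence
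$$0\le\alpha V^*-u=\alpha G^*\le\alpha\big(k(0)+\alpha\|V^*\|\big)\to0\quad\text{as }\alpha\to0.$$
Thus $W\to Pu$ uniformly, and $Pu(y+\cdot)$ is supported by Lemmas 4.2 and 3.1(b). Lemma 3.3(b) now gives $P\psi'(y)\ge-k''(a)=-r(a)P\psi(y)$.

By Lemma 2.1 and Remark 2.1, $\lambda_0\le r(a)$ for every $a\in I$. So $\lambda_0<\infty$ and $k''+\lambda_0k'\ge0$ a.e. The singular part of $k''$ is nonnegative, so (c) holds with $\lambda=\lambda_0$.

Assume (c), and let $h$ be strictly increasing. By (5), $W'(y)+\lambda W(y)=\alpha\lambda EV^*(y-\eta)$, which is nondecreasing. So both terms of $G(x,\cdot)$ are convex in $e^{-\lambda a}$, and $\gamma^*(x)$ is an interval.

Suppose that its interior $J$ is nonempty. The two nonnegative measures $k''+\lambda k'$ and $(W''+\lambda W')(x+\cdot)$ add up to zero on $J$, so $EV^*(y-\eta)$ is constant for $y\in x+J$. As $V^*$ is strictly increasing on $X$, this forces $\eta\ge\sup(x+J)$ almost surely. Then $W$ is constant on $x+J$, and $k$ is constant on $J$. This is impossible, because $k$ is convex in $e^{-\lambda a}$ with unique minimizer $m$. Hence (a) holds. □

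*Proof of Theorem 4.2.* (a) Put $\lambda=\lambda_\alpha$ and $\delta=\kappa\omega$, and fix $h\in\mathcal H$. Let $\mathcal D$ be the set of Lipschitz functions $D$ on $X$ which satisfy (10). It is nonempty and convex, and it is compact under locally uniform convergence.

For $D\in\mathcal D$ put $W_D=R(h+D)$. All difference quotients of $h+D$ are at least $-\omega$. By (3), and by (5) with $Z=S_\alpha$, the function $W_D$ is $C^1$, and
$$W_D'\ge-\delta,\qquad W_D''+\lambda W_D'\ge-\lambda\delta.$$
By (13), Lemma 3.4 applies to $W_D$. It shows that
$$\Phi D(x)=\min_{0\le a\le m}[k(a)+W_D(x+a)]-W_D(x)$$
defines a map of $\mathcal D$ into itself. This map is continuous, since
$$\sup_{[0,b]}|\Phi D-\Phi\tilde D|\le2\kappa\sup_{[0,b+m]}|D-\tilde D|.$$

By the Schauder–Tychonoff Theorem (see [1]), a continuous self-map of a nonempty compact convex subset of a locally convex Hausdorff space has a fixed point. Let $D=\Phi D$, and put $V=h+D+W_D$. Then $\alpha PV=W_D$, so $TV=h+\Phi D+W_D=V$. Also $V-V_0=D+RD$ is bounded. By Lemma 4.1, $V=V^*$ and $W=W_D$. The conclusion follows from Lemma 3.4.

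(b) Strict convexity was proved in Lemma 4.3. Take $a\in I$ so close to $0$ that $q=|k'(a)|>\alpha K$. Fix a test function $\psi\ge0$ with support in $(m,\infty)$, and $y$ with $R\psi(y)>0$. Then $y>m$.

For $M\ge0$, apply Lemma 4.4 to $M\psi$, and write $p_M=MR\psi+Rv_M$. By (15) and (18),
$$\|Rv_M\|\le\kappa K,\qquad\operatorname{Lip}(Rv_M)\le BK.$$
For bounded $M$, the functions $p_M$ therefore have a common Lipschitz constant. Their primitives $W$ depend continuously on $M$ by Lemma 4.1(c). Hence $p_M(y)$ is continuous in $M$.

Now $p_0(y)\le\alpha K<q$, and $p_M(y)\to\infty$ as $M\to\infty$. So $p_M(y)=q$ for some $M$. For this $M$, (17) and Lemmas 4.2 and 3.3(b) give

$$MR\psi(y)\ge q-\alpha K,\qquad MR\psi'(y)\ge-k''(a)-B\|v_M\|. \tag{19}$$

Consequently (4) holds for $Z=S_\alpha$ and $\lambda=(k''(a)+BK)/(q-\alpha K)$. This number depends neither on $\psi$ nor on $y$. By Remark 2.1,
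$$\lambda_\alpha\le r(a)\,\frac{q+2\alpha K/(1-\alpha)^2}{q-\alpha K}<\infty.$$
As $a\downarrow0$, $q\to K$ and the fraction tends to $(1+\alpha^2)/(1-\alpha)^3$. This proves (14). □

*Proof of Corollary 4.1.* For $k(a)=(a-m)^2$, one has $k''=2$, $|k'(a)|=2(m-a)$ and $\omega=2m$. So (13) holds when $m\lambda_\alpha(1+\kappa)\le1$, that is, when $m\lambda_\alpha\le1-\alpha$. Also $r(a)\to1/m$ as $a\downarrow0$. All the assertions follow from Theorem 4.2. □

*Proof of Theorem 4.3.* For small $\varepsilon$, $k_\varepsilon$ is a control cost with $m=\varepsilon$, and $\omega\to0$ as $\varepsilon\to0$. If $r_0>\lambda_\alpha$, then Theorem 4.2(a) applies for small $\varepsilon$.

Suppose next that $k_\varepsilon$ is weakly $\alpha$-regular along a sequence $\varepsilon\to0$. Fix a test function $\psi\ge0$ with support in $(1,\infty)$, and $y$ with $R\psi(y)>0$. Repeat the proof of Theorem 4.2(b) with $a=\varepsilon/2$. Here $K=|k'(0)|$ is fixed, $q\to K$, and $B$ stays bounded.

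The number $M$ chosen there stays bounded too, because $MR\psi(y)\le q+\kappa K$. Hence $\operatorname{Lip}p_M\le M\|R\psi'\|+BK$ is bounded, and (18) gives $\|v_M\|\to0$. It follows that $MR\psi(y)=q-Rv_M(y)\to K$. Passing to the limit in the second inequality of (19) gives $R\psi'(y)\ge-r_0R\psi(y)$. By Remark 2.1, $\lambda_\alpha\le r_0$. □

## 5. EXAMPLES ON THE CONTROLLED LINDLEY'S RANDOM WALK

**Example 5.1.** Take $k(a)=(a-1)^2$. This is Example 5.1 of [13], with an arbitrary $h\in\mathcal H$ in place of $x$.

**Lemma 5.1.** In Example 5.1, $k$ is $\alpha$-regular for all $\alpha$ if and only if $\xi$ has an exponential summand of mean one. If $\lambda_0<1$, then for all $\alpha$ and all $h\in\mathcal H$, every optimal policy $f$ satisfies
$$-1\le\frac{f(x')-f(x)}{x'-x}\le\frac{\lambda_0}{1-\lambda_0},\qquad 0\le x<x'.$$

**Remark 5.1.** By Lemma 2.1(b), a gamma law with shape at least one and rate $\mu$ has $\lambda_0=\mu$. So, for $\mu\le1$, holding costs such as $\sqrt x$ or $x+\sin x$ give a unique, continuous optimal policy in Example 5.1. For $\mu>1$ and small $\alpha$, some polynomial holding cost admits no continuous optimal policy.

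For uniform noise, the density of $S_\alpha$ is a positive multiple of the uniform density plus a continuous function. It has a downward jump, so $\lambda_\alpha=\infty$. Hence no locally Lipschitz control cost is weakly $\alpha$-regular, for any $\alpha$.

**Example 5.2.** Let $\xi$ have a density $\Delta$ which is Lipschitz on $[0,\infty)$, positive on $[0,1)$, and zero on $[1,\infty)$. An instance is $\Delta(s)=2(1-s)^+$.

**Lemma 5.2.** In Example 5.2 the following holds for every $\alpha\in(0,1)$.

(a) $\lambda_0=\infty$, but $\lambda_\alpha<\infty$. Hence $(a-m)^2$ is $\alpha$-regular for $0<m\le(1-\alpha)/\lambda_\alpha$.

(b) For every control cost and every $n\ge2$, there is a nonconstant polynomial $h\in\mathcal H$ such that the $n$-stage problem with zero terminal cost has no continuous optimal first-stage rule.

The last example shows that the existence of a regular control cost can depend on the discount factor.

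**Example 5.3.** Let $\xi$ have the density $\Delta(s)=Ce^{-s}(2+\sin e^{s/2})$, $s\ge0$, where $C$ is the normalizing constant. Put $\alpha_c=1/Ee^{\xi/2}\in(0,1)$.

**Lemma 5.3.** In Example 5.3, an $\alpha$-regular control cost which is Lipschitz on $[0,m]$ exists if and only if $\alpha\ge\alpha_c$.

## 6. CONCLUSIONS

For the model (1)–(2), the uniqueness hypothesis of [13] can be verified for all increasing holding costs at once. The governing condition is an exponential summand: of the noise when all discount factors are considered, and of its geometric sum when one is fixed. Two questions remain open at a fixed discount factor. One is to close the gap between (13) and (14) for an individual control cost. The other is whether Theorem 4.2(b) holds when $k'(0+)=-\infty$.

## APPENDIX: PROOFS RELATED TO EXAMPLES 5.1, 5.2 AND 5.3

*Proof of Lemma 5.1.* The inequality $k''+\lambda k'=2-2\lambda(1-a)\ge0$ holds on $(0,1)$ exactly when $\lambda\le1$. The first assertion follows from Theorem 4.1 and Remark 2.1(a).

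Let $\lambda=\lambda_0<1$. By (5), $p=W'\ge0$ is continuous and $e^{\lambda y}p(y)$ is nondecreasing. So $\tilde p=\min\{p/2,1\}$ satisfies
$$\tilde p(y')\ge e^{-\lambda(y'-y)}\tilde p(y)\ge\tilde p(y)-\lambda(y'-y),\qquad y\le y'.$$
The first-order condition reads $f(x)=1-\tilde p(y)$, where $y=x+f(x)$. Thus, for any two states with $y\le y'$,
$$f(x')-f(x)\le\lambda(y'-y),\qquad x'-x\ge(1-\lambda)(y'-y).$$
The second inequality, with the states exchanged, shows that $x<x'$ forces $y<y'$. This is the lower bound. The two inequalities together give the upper bound. □

In the remaining proofs, $\rho=\sum_{n\ge1}\alpha^n\Delta^{*n}$, which is $\kappa$ times the density of $S_\alpha$. It is bounded and continuous on $[0,\infty)$, and

$$\rho=\alpha\Delta+\alpha\Delta*\rho. \tag{20}$$

In both examples there is a unique $\theta>0$ with $\alpha Ee^{\theta\xi}=1$. Then $d(s)=\alpha e^{\theta s}\Delta(s)$ is a probability density, and $g(s)=e^{\theta s}\rho(s)$ solves $g=d+d*g$. The function $\rho$ will be seen to be positive and locally Lipschitz on $[0,\infty)$. By Lemma 2.1(b), $\lambda_\alpha$ is then finite exactly when $\rho'/\rho$ is essentially bounded below.

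*Proof of Lemma 5.2.* (a) By Lemma 2.1(b), $\lambda_0=\infty$. The function $g$ is continuous and positive on $[0,1]$. For $s\ge1$, $g(s)$ is an average, with density $d$, of its values on $(s-1,s)$. So there is no first point at which $g$ reaches a level outside $[\min_{[0,1]}g,\max_{[0,1]}g]$. Hence $\rho$ lies between two positive multiples of $e^{-\theta s}$. By (20), for almost every $s>0$,
$$\rho'(s)=\alpha\Delta'(s)+\alpha\Delta(0)\rho(s)+\alpha\int_{(s-1)^+}^s\Delta'(s-z)\rho(z)\,dz=O(e^{-\theta s}).$$
So $\lambda_\alpha<\infty$, and Corollary 4.1 applies.

(b) Let $v_0=0$ and $v_j=Tv_{j-1}$. These functions are nondecreasing. The optimal first-stage actions are the minimizers in (6) with $W=\alpha Pv_{n-1}$.

Take first $h=M\phi$, where $\phi(x)=\min\{(x-m)^+,1\}$. By induction, $v_j$ is constant on $[m+j,\infty)$. So $W$ is constant on $[\bar y,\infty)$, where $\bar y=m+n$. By (12),
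$$0\le W-MF\le\kappa k(0),\qquad\text{where } F=\sum_{i=1}^{n-1}\alpha^iP^i\phi.$$
The function $F$ is strictly increasing on $[m,\bar y]$, because $\Delta^{*(n-1)}>0$ on $(0,n-1)$.

Put $\beta=\min_{[0,m/2]}k-k(m)>0$ and $\varepsilon=\min\{m,1\}/4$. For large $M$,
$$W(\bar y)-W(\bar y-\varepsilon)>\beta,\qquad W(\bar y-\varepsilon)-W(\bar y-2\varepsilon)>k(0).$$
Choose $y\in(\bar y-\varepsilon,\bar y)$ with $W(\bar y)-W(y)=\beta/2$, and suppose that $W(y+\cdot)$ is supported at $a$.

If $a\le m/2$, then (8) with $b=m$ gives $\beta\le k(a)-k(m)\le\beta/2$, which is false. If $a>m/2$, then (8) with $b=0$ gives $W(y)-W(y-a)\le k(0)$. This is also false, since $y-a<\bar y-2\varepsilon$.

So $W(y+\cdot)$ is not supported. As $W$ depends continuously on $h$, Lemma 3.1(b) and the density argument in Lemma 4.2 show that the same is true for some nonconstant polynomial in $\mathcal H$. Lemma 3.1(a) completes the proof. □

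*Proof of Lemma 5.3.* Here $\theta\in(0,1)$ decreases continuously with $\alpha$, and $\theta\le1/2$ exactly when $\alpha\ge\alpha_c$. By Corollary 4.1, it must be shown that $\lambda_\alpha<\infty$ exactly when $\theta\le1/2$. By Remark 2.1(c), it is enough to consider $\theta<3/4$.

The density $d$ is continuous and decays exponentially, so it is directly Riemann integrable. The Key Renewal Theorem ([8], Section XI.1) gives $g(s)\to1/\int z\,d(z)\,dz>0$. Since $g$ is continuous and positive, $\rho$ lies between two positive multiples of $e^{-\theta s}$.

Write $\Delta_2(s)=\Delta*\Delta(s)=2\int_{s/2}^s\Delta(z)\Delta(s-z)\,dz$. As $\Delta'(s)=O(e^{-s/2})$,
$$\Delta_2'(s)=2\Delta(s)\Delta(0)-\Delta(s/2)^2+2\int_{s/2}^s\Delta(z)\Delta'(s-z)\,dz=O(e^{-3s/4}).$$
By (20), $\rho=\alpha\Delta+\alpha^2\Delta_2+\alpha^2\Delta_2*\rho$. Since $\Delta_2(0)=0$,
$$\rho'(s)=\alpha\Delta'(s)+\alpha^2\Delta_2'(s)+\alpha^2(\Delta_2'*\rho)(s)=\frac{\alpha C}{2}\,e^{-s/2}\cos e^{s/2}+O(e^{-\theta s}).$$
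Therefore $\rho'/\rho$ is bounded below if and only if $\theta\le1/2$. □

## REFERENCES

[1] C. D. Aliprantis and K. C. Border: Infinite Dimensional Analysis. Third Edition. Springer-Verlag, Berlin 2006.

[2] R. Amir: A new look at optimal growth under uncertainty. J. Econom. Dynam. Control *22* (1997), 67–86.

[3] E. M. Azevedo and I. Wolff: Broad validity of the first-order approach in moral hazard. arXiv:2506.18873.

[4] M. Boldrin and L. Montrucchio: On the indeterminacy of capital accumulation paths. J. Econom. Theory *40* (1986), 26–39.

[5] D. Cruz-Suárez, R. Montes-de-Oca, and F. Salem-Silva: Conditions for the uniqueness of optimal policies of discounted Markov decision processes. Math. Methods Oper. Res. *60* (2004), 415–436.

[6] E. A. Feinberg, P. O. Kasyanov, and M. Voorneveld: Berge's maximum theorem for noncompact image sets. J. Math. Anal. Appl. *413* (2014), 1040–1046.

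[7] E. A. Feinberg, P. O. Kasyanov, and N. V. Zadoianchuk: Berge's theorem for noncompact image sets. J. Math. Anal. Appl. *397* (2013), 255–259.

[8] W. Feller: An Introduction to Probability Theory and Its Applications, Vol. II. Second Edition. John Wiley, New York 1971.

[9] O. Hernández-Lerma and J. B. Lasserre: Discrete-Time Markov Control Processes: Basic Optimality Criteria. Springer-Verlag, New York 1996.

[10] K. Hinderer and M. Stieglitz: Increasing and Lipschitz continuous minimizers in one-dimensional linear-convex systems without constraints: the continuous and the discrete case. Math. Methods Oper. Res. *44* (1996), 189–204.

[11] D. V. Lindley: The theory of queues with a single server. Proc. Cambridge Philos. Soc. *48* (1952), 277–289.

[12] G. Loeper: On the regularity of solutions of optimal transportation problems. Acta Math. *202* (2009), 241–283.

[13] R. Montes-de-Oca and E. Lemus-Rodríguez: An unbounded Berge's minimum theorem with applications to discounted Markov decision processes. Kybernetika *48* (2012), 268–286.

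[14] X. Mu, L. Pomatto, P. Strack, and O. Tamuz: Background risk and small-stakes risk aversion. arXiv:2010.08033.

[15] W. P. Rogerson: The first-order approach to principal-agent problems. Econometrica *53* (1985), 1357–1367.

[16] S. Stidham and R. R. Weber: Monotonic and insensitive optimal policies for control of queues with undiscounted costs. Oper. Res. *37* (1989), 611–625.
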